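# Classifying All Additive and Subadditive Uncertainty Measures on Credal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that misjudges its own uncertainty cannot know when to abstain or ask for a label. Many learners therefore predict a credal set, a convex set of class distributions, and summarize it by its upper entropy. This choice is justified by a list of properties, but it has remained open which other measures on credal sets have the same properties. We determine all of them. A measure is symmetric, expansible, subadditive, and additive if and only if it is a nonnegative combination of three quantities: the upper entropy, the logarithm of the support size, and the maximum entropy over the affine hull. No continuity, monotonicity, or measurability is assumed. This extends the Aczél–Forte–Ng theorem from single distributions to credal sets, and it shows that one continuity condition on two labels is necessary and sufficient to single out upper entropy up to scale. The proof rests on an exact coding theorem between arbitrary credal sets.

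## 1 Introduction

Selective prediction, active learning, and out-of-distribution detection all require a number that says how uncertain a prediction is. A learner that cannot identify one class distribution can report a convex set of them, called a *credal set* (Hüllermeier and Waegeman, 2021). A common example is the convex hull of the predictions of an ensemble. The standard measure of its total uncertainty is the *upper entropy*, the largest Shannon entropy of any member (Abellán and Moral, 2003).

The justification for this measure has a gap. Upper entropy has the properties usually required of an uncertainty measure (Abellán and Klir, 2005; Klir, 2006), but other measures might have them too and rank predictions differently. For single distributions, the question was settled by Aczél, Forte, and Ng (1974): the symmetric, expansible, subadditive, and additive measures are exactly the nonnegative combinations of Shannon and Hartley entropy. To our knowledge, no classification has been available for credal sets, or even a proof of uniqueness under continuity.

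We solve the problem under the same four properties. Our contributions are:

- **A complete classification** of uncertainty measures on credal sets (Theorem 6.2). They form a cone with exactly three extreme rays, under strong independence, epistemic independence, and epistemic irrelevance alike.
- **An exact condition for the uniqueness of upper entropy** (Corollary 6.3). The measures that extend Shannon entropy form a line segment. Upper entropy is its only point that is continuous at certainty.
- **A coding theorem** that gives the three entropies an operational meaning (Theorem 6.1) and also classifies the measures that satisfy a relaxed form of additivity (Theorem 6.4).

## 2 Is upper entropy the only choice?

Suppose two ensemble members predict $(0.5,0.5,0)$ and $(0.5,0.45,0.05)$. A user could trust this output to three different degrees.

The first user believes that the true distribution lies between the two predictions, so its entropy is at most about $1.23$ bits. The second accepts only those expectations on which the members agree exactly. Here this means that the first class has probability $0.5$, which allows up to $1.5$ bits. The third accepts only the list of possible classes, which allows $\log_2 3\approx1.58$ bits.

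We call these numbers the *upper*, *affine*, and *support* entropy. The affine entropy is the maximum entropy of Jaynes (1957), applied to the expectations that the credal set determines. It equals the upper entropy on a single distribution, and it equals the support entropy on a credal set with nonempty interior. It is therefore easy to overlook, although it has all four classical properties.

**The example suggests our main claim:** every measure with these four properties is a nonnegative combination of the three.

## 3 Related Work

**Characterizations of entropy.** The theorem of Aczél et al. (1974) is the closest earlier result. Closest in method, Li, Chen, and Asoodeh (2026) derive a related characterization of Shannon and Hartley entropy from lossless coding under a constraint on marginal distributions. Both results concern single distributions. Our code must meet its marginal constraint exactly and simultaneously for a whole family of dependent sources, and this requirement produces the affine entropy.

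**Belief functions.** Harmanec and Klir (1994) proposed upper entropy for belief functions. Harmanec (1995) proved that it is the smallest measure satisfying eight requirements, including continuity and a form of monotonicity, and asked whether it is the only one. That theory uses the random-set product. We study credal sets with their own notions of independence and make no claim about the random-set product.

**Axioms for credal sets.** Abellán and Moral (2003) and Abellán and Klir (2005) study the properties of upper entropy on credal sets. Bronevich and Klir (2010) develop axiom systems for total uncertainty and its components. Bronevich and Rozenberg (2021) examine extensions of the Hartley measure against such axioms.

**Uncertainty in machine learning.** Sale, Caprio, and Hüllermeier (2023) use a list that includes continuity, monotonicity, probability consistency, subadditivity, and additivity. Recent work proposes distance-based measures (Gonzalez-Garcia et al., 2026) and algorithms for upper entropy (Vu et al., 2026). These works study individual measures, whereas we determine the whole solution set.

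**Proof techniques.** We use the duality between maximum entropy and worst-case code length (Topsøe, 1979; Grünwald and Dawid, 2004), betting martingales (Ville, 1939; Shafer and Vovk, 2001), systematic rounding (Madow, 1949), and the method of types (Cover and Thomas, 2006).

## 4 Formalizing Uncertainty Measures

This section fixes the notation, states what we assume about independence, and defines the properties.

### 4.1 Problem Setting

Label spaces are finite, $\log$ has base two, and $H$ is Shannon entropy. A *credal set* on $X$ is a nonempty compact convex subset $K$ of the probability simplex $\Delta(X)$. Its support $\operatorname{supp}K$ is the union of the supports of its members. For a map $f$ on $X$, let $f_*K$ be the set of laws of $f$ under the members of $K$. An *uncertainty measure* $U$ assigns a real number to every credal set.

With $\operatorname{aff}K$ the affine hull, define

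$$C_1(K)=K,\qquad C_2(K)=\operatorname{aff}K\cap\Delta(X),\qquad C_3(K)=\Delta(\operatorname{supp}K).$$

The upper, affine, and support entropies are

$$h_j(K)=\max_{p\in C_j(K)}H(p),\qquad j=1,2,3.$$

The three sets are nested, so $h_1\le h_2\le h_3=\log|\operatorname{supp}K|$. We write $\mathbf h=(h_1,h_2,h_3)$.

We use three binary credal sets throughout:

$$B_\delta=\{\operatorname{Ber}(\delta)\},\qquad I_\delta=\{\operatorname{Ber}(\theta):0\le\theta\le\delta\},\qquad V=\Delta(\{0,1\}).$$

For $0<\delta<1/2$ and $\eta=H(\operatorname{Ber}(\delta))$,

$$\mathbf h(B_\delta)=(\eta,\eta,1),\qquad \mathbf h(I_\delta)=(\eta,1,1),\qquad \mathbf h(V)=(1,1,1).\tag{1}$$

### 4.2 Assumptions

Credal sets admit several notions of independence (Couso et al., 2000). We fix any rule that assigns to $K$ on $X$ and $L$ on $Y$ a credal set $K\boxtimes L$ on $X\times Y$, subject to two assumptions. First, independent draws are allowed.

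**Assumption 1.** *For all $p\in K$ and $q\in L$, the product distribution $p\otimes q$ lies in $K\boxtimes L$.*

Second, observing the first label does not invalidate the model of the second.

**Assumption 2.** *For every $P\in K\boxtimes L$, the first marginal lies in $K$, and $P(\cdot\mid x)\in L$ whenever $P(x)>0$.*

The smallest such rule is the *strong product* $K\otimes L=\operatorname{conv}\{p\otimes q:p\in K,\ q\in L\}$. The largest expresses epistemic irrelevance, and epistemic independence lies between them.

Repeated products are nested from the left, and $K^n$ is the product of $n$ copies of $K$. Under any member of a repeated product, the conditional law of each coordinate given the preceding ones lies in the corresponding factor. By convexity and Assumption 1, the marginals of a product are exactly its factors. Moreover, $K\boxtimes\{\kappa\}=\{p\otimes\kappa:p\in K\}$.

### 4.3 Properties

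**Naming labels.** Uncertainty should not change when labels are renamed or impossible labels are added.

**Property 1 (Symmetry).** *$U(f_*K)=U(K)$ for every bijection $f$.*

**Property 2 (Expansibility).** *$U(f_*K)=U(K)$ for every inclusion $f\colon X\hookrightarrow X'$.*

**Combining tasks.** Knowing how two labels are related should not make the pair more uncertain. For independent labels, the uncertainties should add up.

**Property 3 (Subadditivity).** *If $J$ on $X\times Y$ has marginals $K$ and $L$, then $U(J)\le U(K)+U(L)$.*

**Property 4 (Additivity).** *$U(K\boxtimes L)=U(K)+U(L)$.*

**Optional requirements.** The classification uses only Properties 1–4. Two further properties select among its solutions.

**Property 5 (Probability consistency).** *$U(\{p\})=H(p)$ for every distribution $p$.*

**Property 6 (Continuity at certainty).** *$U(I_\delta)\to U(I_0)$ as $\delta\downarrow0$.*

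Property 6 is a special case of continuity in the Hausdorff metric.

### 4.4 Is monotonicity missing?

It is customary to require that enlarging a credal set cannot reduce its uncertainty. This already follows from the four properties, as we prove in Appendix A.

**Proposition 4.1.** *If $U$ satisfies Properties 1–4 and $K\subseteq L$, then $0\le U(K)\le U(L)$.*

## 5 Where common measures fail

We compare the three entropies with three familiar summaries: the lower entropy $\underline H(K)=\min_{p\in K}H(p)$, the entropy gap $h_1-\underline H$, and the diameter in total variation.

**Theorem 5.1.** *The entries of Table 1 hold for every product that satisfies Assumptions 1 and 2.*

**Table 1.** Whether each measure has (✓) or lacks (✗) each property. The proofs are in Appendix B.

| Measure \ Property | 1 | 2 | 3 | 4 | 5 | 6 |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Lower entropy | ✓ | ✓ | ✗ | ✓ | ✓ | ✓ |
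| Entropy gap | ✓ | ✓ | ✗ | ✓ | ✗ | ✓ |
| Diameter | ✓ | ✓ | ✗ | ✗ | ✗ | ✓ |
| Upper entropy $h_1$ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| Affine entropy $h_2$ | ✓ | ✓ | ✓ | ✓ | ✓ | ✗ |
| Support entropy $h_3$ | ✓ | ✓ | ✓ | ✓ | ✗ | ✗ |

The next section shows that the last three rows generate every measure with Properties 1–4.

## 6 Towards a Complete Classification

Subadditivity turns codes into inequalities. Suppose that $n$ labels governed by $K$ can be stored without loss in $N$ symbols, each of which has its law in $L$. Then every measure with Properties 1–4 satisfies $nU(K)\le NU(L)$. We first determine the best such code.

After deleting impossible labels, let $K$ and $L$ have supports $X$ and $Y$. An *$(n,N)$-code from $K$ to $L$* consists of a distribution $\kappa$ on a finite key set $Z$ and a map $e\colon X^n\times Z\to Y^N$ such that:

1. $e(\cdot,z)$ is injective for every key $z$.
2. For every $P\in K^n$, the law of each coordinate $e_i$ under $P\otimes\kappa$ lies in $L$.

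**Theorem 6.1 (Optimal rate).** *Let $|\operatorname{supp}L|\ge2$ and*

$$R(K,L)=\max_{j=1,2,3}\frac{h_j(K)}{h_j(L)}.$$

*Every $(n,N)$-code from $K$ to $L$ has $N\ge R(K,L)\,n$. For every $R>R(K,L)$ and all large $n$, there is an $(n,\lceil Rn\rceil)$-code whose number of keys is polynomial in $n$.*

The construction, given in Appendix C, sorts source words into three tiers. Typical words use symbol frequencies close to a point of $L$. Words in the second tier are rare, so their frequencies may leave $L$ along its affine hull. The remaining words need nearly uniform frequencies.

The last tier is the difficult one. Its probability is small but unknown, and an arbitrarily small displacement out of the affine hull violates the constraint. We control this displacement with a stopped martingale. Its mean is the same for every source, so we can cancel it exactly.

The coding theorem yields our main result.

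**Theorem 6.2 (Classification).** *An uncertainty measure $U$ satisfies Properties 1–4 if and only if there are constants $a,b,c\ge0$ such that, for every credal set $K$ on every finite $X$,*

$$U(K)=a\max_{p\in K}H(p)+b\max_{p\in\operatorname{aff}K\cap\Delta(X)}H(p)+c\log|\operatorname{supp}K|.$$

*The constants are unique.*

For the strong product, every set that the proof builds from polytopes is a polytope. The theorem therefore also holds for measures defined only on convex hulls of finite ensembles.

**Corollary 6.3.** *Let $U$ satisfy Properties 1–4.*

1. *$U$ satisfies Property 6 if and only if $U=ah_1$ for some $a\ge0$.*
2. *$U$ satisfies Property 5 if and only if $U=(1-b)h_1+bh_2$ for some $b\in[0,1]$. Hence upper entropy is the only measure with Properties 1–6.*
3. *On credal sets with nonempty interior in a fixed $\Delta(X)$, either $U$ is constant or it induces the same ranking as upper entropy.*
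4. *If $U(B_{1/2})=0$ or $U(V)=0$, then $U=0$.*

The theorem and the corollary are proved in Appendix D. Every measure in part 2 is monotone, takes values in $[0,\log|X|]$, and equals $\log|X|$ on $\Delta(X)$. These customary requirements therefore cannot replace continuity.

Part 4 concerns decompositions of total uncertainty. An epistemic component should vanish on a known fair coin, and an aleatoric component should vanish on $V$. Neither can be nonzero and have Properties 1–4. This part is elementary, and we do not claim it as new; see Bronevich and Klir (2010) and Bronevich and Rozenberg (2021) for axiomatic studies of such components.

One may accept additivity for repetitions of one task but doubt it across different tasks. The same three entropies describe this case too.

**Theorem 6.4 (Relaxed additivity).** *Use the strong product, and replace Property 4 by the requirements $U(K^n)=nU(K)$ and $U(K)\le U(K\otimes L)$ for all $K,L,n$. The measures that satisfy these requirements and Properties 1–3 are exactly*

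$$U(K)=\max_{w\in W}\ w\cdot\mathbf h(K),$$

*where $W\subset[0,\infty)^3$ is nonempty and compact. Property 6 again forces $U$ to be a multiple of upper entropy.*

The proof is in Appendix E.

## 7 Conclusion

We determined all symmetric, expansible, subadditive, and additive uncertainty measures on credal sets over finite label spaces. Passing from distributions to credal sets splits Shannon entropy into an upper and an affine version and introduces nothing else. Continuity at certainty then singles out upper entropy, even under relaxed additivity. Any other continuous measure must give up one of the four properties.

## Appendix A: Consequences of the Properties

**Lemma A.1.** *Let $U$ satisfy Properties 1–3. If $x\mapsto(f_1(x),\dots,f_k(x))$ is injective, then $U(K)\le\sum_iU((f_i)_*K)$. In particular, $U\ge0$.*

*Proof.* An injection is a bijection followed by an inclusion, so $U(K)=U((f_1,\dots,f_k)_*K)$. Apply Property 3 repeatedly to split off one coordinate at a time. Taking $f_1=f_2=\mathrm{id}$ gives $U(K)\le2U(K)$. ∎

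**Proof of Proposition 4.1.** Consider $J=V\boxtimes K\boxtimes K\boxtimes L$ with coordinates $(s,x_0,x_1,y)$. Exchanging $x_s$ with $y$ is a bijection. Call the resulting coordinates $(s,x_0',x_1',y')$.

Fix $P\in J$ and condition on $s$. By Assumption 2 and convexity, the laws of $x_0$ and $x_1$ lie in $K$, and the law of $y$ lies in $L$. Averaging over $s$ and using $K\subseteq L$, we find that the law of each $x_i'$ lies in $L$ and the law of $y'$ lies in $K$.

Product distributions with $s=i$ almost surely realize every member of $L$ as the law of $x_i'$, and every member of $K$ as the law of $y'$. The four new marginals are thus exactly $V,L,L,K$. Property 4 and Lemma A.1 give

$$U(V)+2U(K)+U(L)\le U(V)+2U(L)+U(K).$$

Hence $U(K)\le U(L)$. Nonnegativity is part of Lemma A.1. ∎

**Lemma A.2.** *If $U$ satisfies Properties 1–4 and there is an $(n,N)$-code from $K$ to $L$, then $nU(K)\le NU(L)$.*

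*Proof.* Let $J=K^n\boxtimes\{\kappa\}=\{P\otimes\kappa:P\in K^n\}$. The map $(x,z)\mapsto(z,e(x,z))$ is injective, and $(e_i)_*J\subseteq L$ for each $i$. Lemma A.1 and Proposition 4.1 give

$$nU(K)+U(\{\kappa\})=U(J)\le U(\{\kappa\})+NU(L).\qquad∎$$

## Appendix B: Proof of Theorem 5.1

**Properties 1 and 2.** For injective $f$, we have $C_j(f_*K)=f_*C_j(K)$. Injections also preserve entropy and total variation distance. This covers all six measures.

**Property 3.** Marginalization is linear, and it maps the support of $J$ onto the supports of its marginals $K$ and $L$. Hence the marginals of any $P\in C_j(J)$ lie in $C_j(K)$ and $C_j(L)$. Subadditivity of Shannon entropy gives $h_j(J)\le h_j(K)+h_j(L)$.

For the lower entropy, take the convex hull of $\operatorname{Ber}(0)\otimes\operatorname{Ber}(1/2)$ and $\operatorname{Ber}(1/2)\otimes\operatorname{Ber}(0)$. Both marginals contain a point mass. Every member gives probability $1/2$ to $(0,0)$ and so has entropy at least $1$.

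For the gap and the diameter, take the image of $V\boxtimes B_{1/2}$ under $(s,z)\mapsto(s+z\bmod2,\,z)$. Both measures equal $1$ on this set. Its marginals are both $B_{1/2}$, on which the measures vanish.

**Property 4.** Let $p=\sum_k\alpha_kp_k$ and $q=\sum_l\beta_lq_l$ be affine combinations of members of $K$ and $L$. Then $p\otimes q=\sum_{k,l}\alpha_k\beta_l\,p_k\otimes q_l$ lies in $\operatorname{aff}(K\boxtimes L)$ by Assumption 1. Thus, for $j=2$, the conditions $p\in C_j(K)$ and $q\in C_j(L)$ imply $p\otimes q\in C_j(K\boxtimes L)$. For $j=1,3$, the same implication is immediate. This gives $h_j(K\boxtimes L)\ge h_j(K)+h_j(L)$, and Property 3 gives equality.

The chain rule and Assumption 2 give $H(P)\ge\underline H(K)+\underline H(L)$ for all $P\in K\boxtimes L$, with equality for a product of minimizers. So the lower entropy and the gap are additive. The diameter is not, since it equals $1$ on both $V$ and $V\boxtimes V$.

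**Property 5.** In the order of the table, the six values on $\{p\}$ are $H(p)$, $0$, $0$, $H(p)$, $H(p)$, and $\log|\operatorname{supp}p|$.

**Property 6.** For $0<\delta<1/2$, the six values on $I_\delta$ are $0,\eta,\delta,\eta,1,1$, with $\eta$ as in (1). All six vanish on $I_0$. ∎

## Appendix C: Proof of Theorem 6.1

**Lemma C.1.** *Let $\operatorname{supp}K=X$, and let $p_j$ maximize $H$ on $C_j(K)$ for $j=1,2$. Then $p_1$ and $p_2$ have full support, and every $\mu\in K$ satisfies*

$$\mathbb E_\mu[-\log p_1]\le h_1(K),\qquad \mathbb E_\mu[-\log p_2]=h_2(K).$$

*Proof.* By convexity, $K$ contains a distribution with full support. If $p_j$ had a zero entry, the derivative of $H$ at $p_j$ towards this distribution would be $+\infty$, contradicting maximality.

The derivative of $H$ at $p_j$ in the direction $\mu-p_j$ equals $\mathbb E_\mu[-\log p_j]-H(p_j)$, and it is at most zero. Since $p_2$ has full support, a small step in the opposite direction also stays in $C_2(K)$. The derivative at $p_2$ is therefore zero. ∎

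**Proof of Theorem 6.1.** The set $L$ contains a distribution with full support on at least two labels, so every $h_j(L)$ is positive. The lower bound on $N$ is Lemma A.2 applied to $U=h_1,h_2,h_3$.

For the construction, fix $R>R(K,L)$ and put $N=\lceil Rn\rceil$. We abbreviate $h_j(K)$ to $h_j$, so that $R\,h_j(L)>h_j$ for all $j$.

**Step 1: Target frequencies.** Let $r$ be uniform on $Y$, and let $q$ maximize $H$ on $C_2(L)$. The relative interior of $L$ is dense in $L$, so it contains a point $p$ with $RH(p)>h_1$. Points of the relative interior have full support, and so does $q$ by Lemma C.1. Since $q\in\operatorname{aff}L$, there is $\rho_0>0$ with

$$p+\rho(q-p)\in L\qquad\text{for all }0\le\rho\le\rho_0.\tag{2}$$

Put

$$p'=\frac{p-\delta r}{1-\delta},\qquad q'=\frac{q-\delta r}{1-\delta}.$$

Fix $\delta\in(0,1/2)$, independent of $n$, so small that $p',q'\in\Delta(Y)$ and

$$RH(p')\ge h_1+2\delta,\qquad RH(q')\ge h_2+2\delta,\qquad R(1-\delta)H(r)\ge h_3+2\delta.\tag{3}$$

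**Step 2: Tiers.** Take $p_1,p_2$ from Lemma C.1 applied to $K$. For $j=1,2$, define

$$D_j=-\log p_j-h_j,\qquad T_j=\Big\{x\in X^n:\sum_{i=1}^nD_j(x_i)\le n\delta\Big\}.$$

Every word in $T_j$ has probability at least $2^{-n(h_j+\delta)}$ under $p_j^{\otimes n}$. The three tiers $G_1=T_1$, $G_2=T_2\setminus T_1$, and $G_3=X^n\setminus(T_1\cup T_2)$ therefore satisfy

$$|G_j|\le2^{n(h_j+\delta)},\qquad j=1,2,3.\tag{4}$$

Choose $\Lambda\ge1$ with $|D_1|,|D_2|\le\Lambda$, and set $\lambda=\delta/(2\Lambda^2)$. Then $|\lambda D_j|\le\delta/2$. Define

$$M_{j,k}(x)=\prod_{i=1}^k\big(1+\lambda D_j(x_i)\big),\qquad M_{j,0}=1.$$

By Assumption 2 and Lemma C.1, under every $P\in K^n$ the process $(M_{1,k})_k$ is a positive supermartingale and $(M_{2,k})_k$ is a positive martingale.

Let $\gamma=\lambda\delta/2$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, every $x\notin T_j$ satisfies

$$\ln M_{j,n}(x)\ge\lambda n\delta-n\lambda^2\Lambda^2=\gamma n.\tag{5}$$

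Markov's inequality then gives

$$P(X^n\setminus T_1)\le e^{-\gamma n}\qquad\text{for all }P\in K^n.\tag{6}$$

**Step 3: A weight with known mean.** Let $\sigma(x)$ be the first $k\le n$ with $\delta M_{2,k}(x)\ge1-\delta$, or $n$ if there is none. Put $m(x)=\delta M_{2,\sigma(x)}(x)$.

The process $\delta M_{2,k}$ starts at $\delta<1-\delta$ and grows by a factor of at most $1+\delta$ per step. Hence $0<m\le(1-\delta)(1+\delta)\le1$. Optional stopping gives

$$\mathbb E_P\,m=\delta\qquad\text{for all }P\in K^n.\tag{7}$$

Once $\delta e^{\gamma n}\ge1$, inequality (5) shows that the threshold is reached on every word outside $T_2$. Thus

$$m(x)\ge1-\delta\qquad\text{for all }x\notin T_2.\tag{8}$$

The value $m(x)$ is determined by the symbol counts of $x_1,\dots,x_{\sigma(x)}$. So $m$ takes at most $(n+1)^{|X|}$ values.

**Step 4: Frequencies of the codewords.** Define $\tau\colon X^n\to\Delta(Y)$ by

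$$\tau(x)=\begin{cases}m(x)\,r+(1-m(x))\,p',&x\in T_1,\\ m(x)\,r+(1-m(x))\,q',&x\notin T_1.\end{cases}$$

We have $\delta r+(1-\delta)p'=p$ and $q'-p'=(q-p)/(1-\delta)$. By (7),

$$\mathbb E_P\,\tau=p+\rho(q-p),\qquad\text{where}\quad\rho=\frac{\mathbb E_P\big[(1-m)\mathbf 1_{X^n\setminus T_1}\big]}{1-\delta}.$$

By (6), $0\le\rho\le2e^{-\gamma n}$. For large $n$, (2) therefore yields

$$\mathbb E_P\,\tau\in L\qquad\text{for all }P\in K^n.\tag{9}$$

Entropy is concave, nonnegative, and largest at $r$. Hence $H(\tau(x))$ is at least $H(p')$ on $G_1$ and at least $H(q')$ on $G_2$. By (8), it is at least $(1-\delta)H(r)$ on $G_3$. With (3), this gives $NH(\tau(x))\ge n(h_j+2\delta)$ on $G_j$.

Number the words of $X^n$ as $\iota(x)=1,2,\dots$, listing $G_1$ first, then $G_2$, then $G_3$. By (4) and $h_1\le h_2\le h_3$, we have $\iota(x)\le3\cdot2^{n(h_j+\delta)}$ on $G_j$. Therefore

$$\iota(x)\le3\cdot2^{NH(\tau(x))-n\delta}\qquad\text{for all }x\in X^n.\tag{10}$$

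**Step 5: The code.** Write $Y=\{1,\dots,d\}$. For $t\in\Delta(Y)$, let $t_{\le y}$ denote its partial sums, with $t_{\le0}=0$. For $\xi\in[0,1)$, put

$$N_y(t,\xi)=\lfloor Nt_{\le y}+\xi\rfloor-\lfloor Nt_{\le y-1}+\xi\rfloor.$$

These are nonnegative integers that sum to $N$, and $|N_y-Nt_y|<1$. If $\xi$ is uniform, then $\mathbb E N_y=Nt_y$.

The number of words in $Y^N$ with symbol counts $N_1,\dots,N_d$ is at least $(N+1)^{-d}\,2^{NH(N_1/N,\dots,N_d/N)}$ (Cover and Thomas, 2006, Theorem 11.1.3). Since $H$ is uniformly continuous on $\Delta(Y)$, this is at least $2^{NH(t)-o(n)}$, uniformly in $t$ and $\xi$.

By (10), for large $n$ there are thus at least $\iota(x)$ words with counts $N_y(\tau(x),\xi)$. Let $E(x,\xi)$ be the $\iota(x)$-th of them in lexicographic order. A word determines its own counts and its position among the words with those counts. So $E(x,\xi)$ determines $\iota(x)$, and $E(\cdot,\xi)$ is injective.

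The map $\tau$ takes at most $2(n+1)^{|X|}$ values. For each value, the counts change at no more than $d-1$ points $\xi$. Hence $[0,1)$ splits into polynomially many intervals, on each of which the map $E(\cdot,\xi)$ is constant.

The key consists of the interval that contains a uniform $\xi$, together with an independent uniform shift in $\mathbb Z/N\mathbb Z$. Let $e$ be the word $E(x,\xi)$ rotated cyclically by this shift. Then $e$ is injective for every key, and the number of keys is polynomial in $n$.

For fixed $x$, each coordinate $e_i$ equals $y$ with probability $\mathbb E N_y/N=\tau(x)_y$. Its law under $P\otimes\kappa$ is therefore $\mathbb E_P\tau$, which lies in $L$ by (9). ∎

## Appendix D: Proofs of Theorem 6.2 and Corollary 6.3

**Proof of Theorem 6.2.** Nonnegative combinations preserve Properties 1–4, so sufficiency follows from Theorem 5.1. Conversely, let $U$ satisfy these properties.

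**Comparison.** Deleting impossible labels changes neither $U$ nor $\mathbf h$. Theorem 6.1 and Lemma A.2 give $nU(K)\le\lceil Rn\rceil U(L)$ for every $R>R(K,L)$ and all large $n$. Hence

$$U(K)\le R(K,L)\,U(L)\qquad\text{whenever }|\operatorname{supp}L|\ge2.\tag{11}$$

Since $U\ge0$, for such $L$ the coordinatewise inequality $\mathbf h(K)\le\mathbf h(L)$ implies $U(K)\le U(L)$.

**Linearity.** Let $A_1=V$, $A_2=I_{1/4}$, and $A_3=B_{1/4}$. By (1), the vectors $\mathbf h(A_k)$ form a basis of $\mathbb R^3$. So there is a unique $(a,b,c)\in\mathbb R^3$ with $U(A_k)=(a,b,c)\cdot\mathbf h(A_k)$ for $k=1,2,3$.

Given $K$, write $\mathbf h(K)=\sum_k\alpha_k\mathbf h(A_k)$ with real $\alpha_k$. For $n\ge1$ and integers $m_1,m_2,m_3$, define two products:

- $Q^+$ has one factor $V$ and $\max(m_k,0)$ further factors $A_k$ for each $k$.
- $Q^-$ has one factor $V$, $n$ factors $K$, and $\max(-m_k,0)$ further factors $A_k$ for each $k$.

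Both have at least two labels in their support. Additivity gives

$$\mathbf h(Q^+)-\mathbf h(Q^-)=\sum_k(m_k-n\alpha_k)\,\mathbf h(A_k),$$

$$U(Q^+)-U(Q^-)=\sum_km_kU(A_k)-nU(K).$$

The first difference is coordinatewise nonnegative for $m_k=\lceil n\alpha_k\rceil$ and nonpositive for $m_k=\lfloor n\alpha_k\rfloor$. By comparison,

$$\sum_k\lfloor n\alpha_k\rfloor U(A_k)\le nU(K)\le\sum_k\lceil n\alpha_k\rceil U(A_k).$$

Dividing by $n$ and letting $n\to\infty$ yields $U(K)=\sum_k\alpha_kU(A_k)=(a,b,c)\cdot\mathbf h(K)$.

**Signs.** For $0<\delta<1/2$, we have $B_\delta\subset I_\delta\subset V$. By (1) and Proposition 4.1, the three numbers

$$U(V)-U(I_\delta)=a(1-\eta),\qquad U(I_\delta)-U(B_\delta)=b(1-\eta),\qquad U(B_\delta)=(a+b)\eta+c$$

are nonnegative. Thus $a,b\ge0$, and letting $\delta\downarrow0$ gives $c\ge0$. ∎

**Proof of Corollary 6.3.** Write $U=ah_1+bh_2+ch_3$ with $a,b,c\ge0$.

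1. We have $U(I_0)=0$ and $U(I_\delta)\to b+c$ as $\delta\downarrow0$.
2. We have $U(\{p\})=(a+b)H(p)+c\log|\operatorname{supp}p|$. This equals $H(p)$ for all $p$ exactly when $c=0$ and $a+b=1$.
3. On these sets $h_2=h_3=\log|X|$, so $U=ah_1+(b+c)\log|X|$.
4. Both values equal $a+b+c$. ∎

## Appendix E: Proof of Theorem 6.4

Each $w\cdot\mathbf h$ with $w\ge0$ satisfies Properties 1–3 and both relaxed requirements. Taking a maximum preserves all of them. Conversely, let $U$ satisfy them. Lemma A.1 still applies. The square of a point mass is a point mass, so $U$ vanishes on point masses.

**Monotonicity.** Let $K\subseteq L$ and $n=2^k$. The strong product $V^k$ is the full simplex on $n$ labels. Write the coordinates of $J=K^n\otimes(L\otimes V^k)$ as $(x_1,\dots,x_n,y,s)$ with $s\in\{1,\dots,n\}$, and exchange $x_s$ with $y$. As in the proof of Proposition 4.1, the new marginals are $L$ ($n$ times), $K$, and $V^k$. Therefore

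$$nU(K)=U(K^n)\le U(J)\le nU(L)+U(K)+kU(V).$$

Dividing by $n$ and letting $k\to\infty$ gives $U(K)\le U(L)$.

**Comparison.** Take the code of Theorem 6.1. Its key can be written with $O(\log n)$ binary digits. By Lemma A.1 and monotonicity, each digit contributes at most $U(V)$, so $U(\{\kappa\})=O(\log n)$. Hence

$$nU(K)\le U(K^n\otimes\{\kappa\})\le\lceil Rn\rceil U(L)+O(\log n),$$

and (11) holds again.

**Representation.** For $t\in\mathbb R^3$, define

$$F(t)=\inf\{\theta\,U(L):\ \theta>0,\ |\operatorname{supp}L|\ge2,\ t\le\theta\,\mathbf h(L)\}.$$

Taking $L=V$ shows that $F$ is finite. It is nonnegative, nondecreasing, and positively homogeneous, and $F(0)=0$.

To see that $F$ is subadditive, let $(\theta_i,L_i)$ be feasible for $t_i$, where $i=1,2$, and put $n_i=\lceil n\theta_i\rceil$. Then $(1/n,\ L_1^{n_1}\otimes L_2^{n_2})$ is feasible for $t_1+t_2$. By Property 3, its value is at most $(n_1U(L_1)+n_2U(L_2))/n$. Letting $n\to\infty$ and taking infima gives $F(t_1+t_2)\le F(t_1)+F(t_2)$.

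If $(\theta,L)$ is feasible for $\mathbf h(K)$, then $R(K,L)\le\theta$. So (11) gives $F(\mathbf h(K))\ge U(K)$. The pair $(1,K)$ gives equality unless $K$ is a point mass, in which case both sides vanish.

A finite, positively homogeneous, convex function on $\mathbb R^3$ has the form $F(t)=\max_{w\in W}w\cdot t$ for a nonempty compact convex set $W$ (Rockafellar, 1970, Corollary 13.2.2). Since $F(t)\le F(0)=0$ for all $t\le0$, every $w\in W$ is nonnegative. This proves the representation.

Finally, $U(I_\delta)\to\max_{w\in W}(w_2+w_3)$ as $\delta\downarrow0$. Property 6 thus forces $w_2=w_3=0$ on all of $W$, and $U$ is a multiple of $h_1$. ∎
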